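# When Can the Proximal Step Be Avoided? Exact Conditions for Convex Minimization and Equilibrium Problems in Separable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed convex subset of a separable Hilbert space, and let $h:C\to\mathbb R$ be a convex function with a minimizer. The proximal method of Tian and Huang converges strongly whenever $h$ is lower semicontinuous, but each step is itself a minimization problem. We determine when values and approximate subgradients at points of $C$ suffice instead. A method that converges for every continuous $h$ exists if and only if $C$ has nonempty intrinsic core. A method that converges for every lower semicontinuous $h$ exists if and only if, in addition, the Banach space generated by $C$ is separable. The second criterion also governs monotone equilibrium problems under the four standard assumptions. The negative results cover randomized methods and weak convergence. The positive results are attained, in norm but without a rate, by an explicit form of the Tian–Huang iteration. That iteration also solves every solvable monotone hemicontinuous variational inequality, on every $C$.

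## 1. Introduction

Throughout, $H$ is a separable real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We study the problem

$$\min_{x\in C}h(x), \tag{1}$$

where $h:C\to\mathbb R$ is convex, and the equilibrium problem [1] of finding $x\in C$ with

$$F_1(x,y)\ge0,\quad\forall y\in C. \tag{2}$$

The choice $F_1(x,y)=h(y)-h(x)$ gives (1), and $F_1(x,y)=\langle Ax,y-x\rangle$ gives a variational inequality. The solution set is denoted by $S$.

In 1998, Alber, Iusem, and Solodov [2] proved weak convergence of the projected subgradient method for (1). In 2011, Bello Cruz and Iusem [3] gave a strongly convergent subgradient method. Both works assume that subgradients are bounded on bounded sets. Explicit methods for (2), such as those of [4, 5], likewise need continuity or boundedness assumptions beyond those of the existence theory.

In 2014, Tian and Huang [6] assumed only that $h$ is lower semicontinuous and considered the scheme

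$$\begin{gathered}h(y)-h(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_n\gamma f(x_n)+((1-\beta_n)I-\alpha_n\mu F)u_n+\beta_nx_n.\end{gathered} \tag{3}$$

Here $f$ is a contraction and $F$ is Lipschitzian and strongly monotone. For $S\ne\emptyset$ and suitable parameters, they proved strong convergence to the point $z\in S$ satisfying

$$\langle(\mu F-\gamma f)z,z-x\rangle\le0,\quad\forall x\in S. \tag{4}$$

The first line of (3), which defines the resolvent $u_n=T_{r_n}x_n$, is again a problem of the form (1). Is this implicit step necessary, or could a better subgradient method handle the same functions?

We show that the answer is decided by the geometry of $C$. The table summarizes Theorem 12, in the terminology of Definitions 1 and 3.

| Problems (assumed solvable) | Information at $x\in C$ | A convergent method exists |
|---|---|---|
| Monotone hemicontinuous variational inequalities | $Ax$ | for every $C$ |
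| Continuous convex $h$ | value and approximate subgradient | iff $C$ has a core point |
| Lower semicontinuous convex $h$ | value and approximate subgradient | iff $C$ has a core point and $X_C$ is separable |
| Bifunctions satisfying (A1)–(A4) | the whole function $F_1(x,\cdot)$ | iff $C$ has a core point and $X_C$ is separable |

For example, no first-order method converges weakly to a minimizer for all solvable continuous convex problems on the nonnegative cone of $L^2(0,1)$, whereas (3) converges strongly for all of them.

Earlier negative results are of a different kind. Counterexamples such as [7, 8] show that particular iterations converge only weakly. The oracle lower bounds of Nemirovsky and Yudin [9], and later ones such as [10, 11], fix the number of steps before choosing the function. They restrict uniform rates but do not exclude convergence on each problem. We know of no earlier characterization of the sets on which convergence is possible.

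Several ingredients are borrowed. The resisting oracle comes from [9], and the device of waiting until a method commits itself goes back to Gold [12]. The treatment of (2) as a feasibility problem follows Minty [13] and Iusem and Sosa [14]. The final convergence argument is the usual one for hybrid steepest descent with outer approximations [15, 16]. Other debts are noted where they occur.

## 2. Preliminaries

We first describe the geometry of $C$. See [17] for the intrinsic core and related notions.

**Definition 1.** A point $c\in C$ is a *core point* if for every $y\in C$ there is $s>0$ with $c+s(c-y)\in C$. For a core point $c$, put

$$K=\{v\in H:\|v\|\le1,\ c\pm v\in C\},\qquad X_C=\bigcup_{n\ge1}nK,$$

and let $|\cdot|_C$ be the gauge of $K$. We call $C$ *regular* if it has a core point and $(X_C,|\cdot|_C)$ is separable.

For $\xi\in H$ we write $|\xi|_*=\sup_{v\in K}\langle\xi,v\rangle$.

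**Lemma 2.** *Suppose that $C$ has a core point $c$. Then $X_C=\operatorname{span}(C-C)$ is a Banach space, and $\|v\|\le|v|_C$. Different core points give equivalent norms. Every subset of $C-c$ that is bounded in $H$ is bounded in $X_C$.*

*Proof.* Take $c=0$. The set $K$ is closed, bounded, convex, and symmetric, so it is the unit ball of a Banach space. A small positive multiple of any $y\in C$ lies in $K$, which identifies $X_C$. Equivalence of the norms follows from the closed graph theorem.

The set $C_R=\{y\in C:\|y\|\le R\}$ is covered by the closed sets $nK$. By Baire's theorem, some $nK$ contains a nonempty relatively open subset of $C_R$. It therefore contains $(1-t)y+tC_R$ for some $y\in C_R$ and $t\in(0,1)$. Hence $C_R$ is bounded in $X_C$. □

The standard assumptions on $F_1:C\times C\to\mathbb R$ are that, for all $x,y,w\in C$:

- (A1) $F_1(x,x)=0$;
- (A2) $F_1(x,y)+F_1(y,x)\le0$;
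- (A3) $\limsup_{t\downarrow0}F_1((1-t)x+tw,y)\le F_1(x,y)$;
- (A4) $F_1(x,\cdot)$ is convex and lower semicontinuous.

They hold for $h(y)-h(x)$ when $h$ is convex and lower semicontinuous. By (A1), (A4), and separation, for every $x\in C$ and $\varepsilon>0$ there is $\xi\in H$ with

$$F_1(x,y)\ge\langle\xi,y-x\rangle-\varepsilon,\quad\forall y\in C. \tag{5}$$

For problem (1), such a vector is an *$\varepsilon$-subgradient* of $h$ at $x$.

We call $A:C\to H$ *hemicontinuous* if $t\mapsto\langle A(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$ for all $x,y\in C$. We say that $h$ has *gradient* $\xi\in H$ at $x$ if $h'(x;y-x)=\langle\xi,y-x\rangle$ for all $y\in C$. If a convex $h$ has a gradient at every point of $C$, these gradients form a monotone hemicontinuous operator.

**Definition 3.**

(i) A *first-order oracle* for $h$ assigns to each $(y,\varepsilon)\in C\times(0,\infty)$ the value $h(y)$ and an $\varepsilon$-subgradient at $y$. The *section oracle* for $F_1$ returns the whole function $F_1(y,\cdot)$.

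(ii) A *first-order method*, or a *section method*, is a sequence of rules. From the first $n-1$ answers, the $n$th rule produces an iterate $x_n\in H$ and a query at a point $y_n\in C$. The rules are arbitrary and may depend on $C$.

(iii) In a *randomized* method the rules also depend on a random seed, and they are jointly measurable in the seed and the answers. For sections, we require this only for answers $\langle\xi,\cdot-y\rangle$, parametrized by $\xi$.

(iv) A method *solves* a class of problems if, for every solvable problem in the class and every oracle for it, the iterates converge weakly to a solution almost surely.

Methods making finitely many queries per iteration are covered by repeating iterates. Thus bundle methods, line searches, and the extragradient methods of [4] are included.

**Lemma 4** (see [6, Proposition 7]). *Let $F:C\to H$ be $L$-Lipschitzian and $\eta$-strongly monotone, let $0<\mu<2\eta/L^2$, and put $\tau=\mu\eta-\mu^2L^2/2$. If $\alpha,\beta\in(0,1)$ and $\alpha<\min\{1-\beta,(1-\beta)/(2\tau)\}$, then $(1-\beta)I-\alpha\mu F$ is Lipschitzian with constant $1-\beta-\alpha\tau$.*

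The lemma is stated in [6] for $C=H$, but its two-point computation does not involve the domain.

**Lemma 5** (see [18]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$, and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3. Main Results

Let $F,\mu,\tau$ be as in Lemma 4. Let $f:H\to H$ be a contraction with coefficient $\rho\in(0,1)$, and let $0<\gamma<\tau/\rho$. We consider three settings.

- (S1) $F_1(x,y)=\langle Ax,y-x\rangle$, where $A:C\to H$ is monotone and hemicontinuous.
- (S2) $C$ has a core point $c$, and $F_1$ is continuous on $C\times C$ and satisfies (A1)–(A4).
- (S3) $C$ is regular, with core point $c$, and $F_1$ satisfies (A1)–(A4).

In (S1), let $\{d_n\}$ be dense in $C$, and put $\xi_n=Ad_n$ and $\varepsilon_n=0$.

In (S2) and (S3), choose a countable dense set $D_0\subset C$. Density refers to $\|\cdot\|$ in (S2) and to $|\cdot|_C$ in (S3). Let $\{d_n\}$ list infinitely often each point

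$$c+\lambda(d-c),\qquad d\in D_0,\quad\lambda\in\mathbb Q\cap(0,1).$$

Put $\varepsilon_n=1/n$, and let $\xi_n$ be any vector satisfying (5) with $x=d_n$ and $\varepsilon=\varepsilon_n$.

In all cases, set $W_n=\{y\in H:\langle\xi_n,y-d_n\rangle\le\varepsilon_n\}$. For $x_1\in H$, our iteration is

$$\begin{gathered}i(n)\in\operatorname*{argmax}_{i\le n}\operatorname{dist}(x_n,W_i),\qquad u_n=P_CP_{W_{i(n)}}x_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+((1-\beta_n)I-\alpha_n\mu F)u_n+\beta_nx_n.\end{gathered} \tag{6}$$

Its convergence depends on whether the countably many cuts $W_n$ determine $S$. We first show that Minty's lemma needs only a dense set of test points, even if $C$ has empty interior and $A$ is not locally bounded.

**Proposition 6.** *Let $A:C\to H$ be monotone and hemicontinuous, and let $D$ be dense in $C$. If $z\in C$ and $\langle Ad,d-z\rangle\ge0$ for all $d\in D$, then $\langle Az,y-z\rangle\ge0$ for all $y\in C$.*

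*Proof.* Call $y\in C$ *deficient* if there are $\xi\in H$ and $\varepsilon>0$ such that

$$\langle Ad-\xi,d-y\rangle\ge\varepsilon,\quad\forall d\in D.$$

For $y,w\in C$, $\xi\in H$, and $t\in[0,1]$, put $y_t=(1-t)y+tw$ and $\xi_t=(1-t)\xi+tAw$. We use the following identity, familiar from the theory of the Fitzpatrick function [19]:

$$\begin{aligned}\langle Ad-\xi_t,d-y_t\rangle={}&(1-t)\langle Ad-\xi,d-y\rangle+t\langle Ad-Aw,d-w\rangle\\&-t(1-t)\langle Aw-\xi,w-y\rangle.\end{aligned} \tag{7}$$

Let $y$ be deficient, with data $\xi,\varepsilon$, and let $m\ge1$. We claim that arbitrarily near $y$ there is a deficient point having a relative neighborhood on which $\|Ax\|>m$.

Choose $d\in D$ close to $y$ and put $v=d-y$, which is necessarily nonzero. The function

$$s(t)=\langle A(y+tv)-\xi,v\rangle$$

is continuous and nondecreasing, and $s(1)\ge\varepsilon$. For small $\|v\|$ we have $s(0)<\varepsilon/4$. Choose $0<t_1<t_2<1$ with $s(t_1)=\varepsilon/4$ and $s(t_2)=\varepsilon/2$.

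With $w=y+t_2v$, the right side of (7) is at least $(1-t)\varepsilon/2$ at every point of $D$. Hence all points of $[y,w)$ are deficient. Take $y'=y+t'v$ with $t_1<t'<t_2$, and put $y''=y+t_1v$. Monotonicity gives

$$\|Ax\|\ge\frac{\langle Ay'',x-y''\rangle}{\|x-y''\|},\quad x\in C\setminus\{y''\}.$$

The right side is continuous at $y'$. Its value there is at least $\varepsilon/(4\|v\|)-\|\xi\|$, which exceeds $m$ for small $\|v\|$. This proves the claim.

If a deficient point existed, the claim would give nested closed balls $B_m$, centered at deficient points and with radii tending to zero, such that $\|Ax\|>m$ on $B_m\cap C$. Their common point lies in $C$, where $A$ takes a value in $H$. This is a contradiction, so no point is deficient.

Suppose that $\langle Aw,w-z\rangle<0$ for some $w\in C$. Then (7), with $y=z$, $\xi=0$, and $t=1/2$, produces a deficient point. Thus $\langle Aw,w-z\rangle\ge0$ on $C$. Take $w=z+t(y-z)$, divide by $t$, and let $t\downarrow0$. □

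**Proposition 7.** *In each of the settings (S1)–(S3), $S=C\cap\bigcap_nW_n$.*

*Proof.* If $z\in S$, then $F_1(d_n,z)\le0$ by monotonicity, so $z\in W_n$. Conversely, let $z\in C\cap\bigcap_nW_n$. Proposition 6 settles (S1).

In the other settings, take $c=0$ and put $C^\circ=\bigcup_{0<\lambda<1}\lambda C$. Fix $y\in C^\circ$ and $t\in(0,1)$. The point $x=(1-t)y+tz$ lies in $\lambda C$ for some rational $\lambda\in(0,1)$. Pass to a subsequence of the queries, indexed by $j$, such that $d_j\in\lambda D_0$, $\varepsilon_j\to0$, and $d_j\to x$ in the norm used to choose $D_0$. Note that $\lambda C+(1-\lambda)K\subset C$. We claim that

$$\limsup_j\langle\xi_j,d_j-x\rangle\le0. \tag{8}$$

In (S2), Lemma 2 shows that $|d_j-x|_C$ is bounded. Thus $d_j+s(d_j-x)\in C$ for a fixed $s>0$. By (5) and continuity,

$$s\langle\xi_j,d_j-x\rangle\le F_1(d_j,d_j+s(d_j-x))+\varepsilon_j\to0.$$

In (S3), we adapt the classical local boundedness argument for monotone operators (compare [20]). For $v\in(1-\lambda)K$, (5) and (A2) give

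$$\langle\xi_j,v\rangle\le\varepsilon_j-F_1(x+v,d_j)+|\xi_j|_*|d_j-x|_C.$$

The sequence $F_1(x+v,d_j)$ is bounded below by (A4). Hence the functionals $\xi_j/(1+|\xi_j|_*|d_j-x|_C)$ are pointwise bounded on the Banach space $X_C$, and so uniformly bounded. Since $|d_j-x|_C\to0$, the sequence $|\xi_j|_*$ is bounded. This proves (8).

Because $z\in W_j$,

$$(1-t)\langle\xi_j,y-d_j\rangle\ge-\langle\xi_j,d_j-x\rangle-t\varepsilon_j.$$

Also $F_1(y,d_j)\le\varepsilon_j-\langle\xi_j,y-d_j\rangle$. Thus (8) and (A4) yield $F_1(y,x)\le0$. Letting $t\uparrow1$, we obtain $F_1(y,z)\le0$ for all $y\in C^\circ$.

For $y\in C^\circ$ and $s\in(0,1)$, the point $y_s=(1-s)z+sy$ belongs to $C^\circ$. Therefore

$$0=F_1(y_s,y_s)\le sF_1(y_s,y).$$

By (A3), $F_1(z,y)\ge0$. Finally, for any $y\in C$,

$$0\le F_1(z,\lambda y)\le\lambda F_1(z,y)+(1-\lambda)F_1(z,0).$$

Letting $\lambda\uparrow1$ shows that $z\in S$. □

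**Theorem 8.** *Assume one of (S1)–(S3), and let $S\ne\emptyset$. Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy*

- *(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *(C2) $\limsup\beta_n<1$.*

*Then the sequence generated by (6) converges strongly to the unique solution $z\in S$ of (4).*

*Proof.* By Proposition 7, $S$ is closed and convex. The operator $\mu F-\gamma f$ is Lipschitzian and strongly monotone, so $z$ exists and is unique.

We consider only indices so large that Lemma 4 applies and $1-\beta_n-\alpha_n\tau\ge\kappa$ for a fixed $\kappa>0$. Put $v_n=P_{W_{i(n)}}x_n$. The projection inequality gives

$$\|u_n-z\|^2\le\|x_n-z\|^2-\Delta_n,\qquad\Delta_n=\|x_n-v_n\|^2+\|v_n-u_n\|^2.$$

Let $b=\gamma f(z)-\mu Fz$ and $\sigma=\tau-\gamma\rho$. By Lemma 4,

$$\|x_{n+1}-z-\alpha_nb\|\le(\alpha_n\gamma\rho+\beta_n)\|x_n-z\|+(1-\beta_n-\alpha_n\tau)\|u_n-z\|.$$

The two coefficients have sum $1-\sigma\alpha_n$. Hence $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|b\|/\sigma\}$, and the iterates are bounded. By convexity of the square,

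$$\|x_{n+1}-z\|^2\le(1-\sigma\alpha_n)\|x_n-z\|^2+\alpha_n\Gamma_n, \tag{9}$$

where $\Gamma_n=2\langle b,x_{n+1}-z\rangle-\kappa\Delta_n/\alpha_n$.

Suppose that $\Gamma_n\ge\varepsilon>0$ along a subsequence. Along it, $\Delta_n=O(\alpha_n)$, so $u_n-x_n\to0$ and $x_{n+1}-x_n\to0$. Refine the subsequence so that $x_n\rightharpoonup w$. Then $w\in C$. For fixed $j$ and $n\ge j$,

$$\operatorname{dist}(x_n,W_j)\le\|x_n-v_n\|\to0.$$

Thus $w\in S$ by Proposition 7. Now (4) gives $\langle b,w-z\rangle\le0$, a contradiction. Hence $\limsup\Gamma_n\le0$, and Lemma 5 applies to (9). □

We turn to necessity. The next proposition supplies affine functions that are almost zero where a method is likely to look, but large where a solution can be hidden.

**Proposition 9.** *Below, $\nu$ denotes a Borel probability measure on $C$, $\delta\in(0,1)$, and $\phi$ denotes a continuous affine function on $H$.*

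*(i) Suppose that $C$ has no core point. For all $\nu,\delta$ there is $v\in C$ such that, for every $t\in(0,1)$, some $\phi$ satisfies*

$$\phi\ge0\text{ on }C,\qquad\nu\{\phi>\delta\}\le\delta,\qquad\phi\ge3\text{ on }(1-t)C+tv.$$

*(ii) Suppose that $C$ is not regular. There are a nonempty closed set $Y\subset C$ and a function $M:C\to[0,\infty)$, bounded on bounded sets, with the following property. For all $\nu,\delta$ and every nonempty relatively open $U\subset Y$, some $\phi$ satisfies*

$$\phi\ge-M\text{ on }C,\qquad\nu\{|\phi|>\delta\}\le\delta,\qquad\sup_U\phi>2.$$

*Proof.* Let $\nu'$ be $\nu$ conditioned on a bounded set of measure at least $1-\delta/2$. By Markov's inequality, the measure estimates follow once $\int|\phi|\,d\nu'$ is sufficiently small.

(i) The barycenter $b$ of $\nu'$ lies in $C$ and is not a core point. So there is $v\in C$ with $b+s(b-v)\notin C$ for all $s>0$. For each $s$, strict separation gives $\phi\ge0$ on $C$ with

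$$(1+s)\phi(b)<s\phi(v).$$

Normalize so that $\phi(v)=3/t$. Then $\phi\ge3$ on $(1-t)C+tv$, and $\int\phi\,d\nu'=\phi(b)\le3s/t$. Choose $s$ small.

(ii) If $C$ has no core point, use (i) with $Y=C$, $M=0$, and small $t$. Otherwise we may assume that $0$ is a core point and that $X_C$ is not separable.

We begin with an exhaustion argument familiar from the theory of Asplund spaces [21]. Call a subset of $K$ *small* if it lies in $Z+\frac12K$ for some separable subspace $Z$ of $X_C$. Countable unions of small sets are small. By Riesz's lemma, $K$ is not small.

Give $K$ the norm topology of $H$, and remove all its relatively open small subsets. Since $H$ is separable, the removed set is small. The remainder $Y$ is nonempty and closed, and none of its nonempty relatively open subsets is small.

By Lemma 2, $\nu'$ is concentrated on some $mK$. Define

$$\Lambda\zeta=\int\zeta(x)x\,d\nu'(x),\qquad\zeta\in L^2(\nu'),$$

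where the integral is taken in $H$. Since $K$ is closed, convex, and symmetric, $|\Lambda\zeta|_C\le m\|\zeta\|_{L^2}$. As $L^2(\nu')$ is separable, the range $Z$ of $\Lambda$ is separable in $X_C$. Choose $a\in U\setminus(Z+\frac12K)$.

Let $\mathcal B$ be the closed unit ball of $L^2(\nu')$. For each $N$, the set $N\Lambda\mathcal B+\frac12K$ is convex and weakly compact in $H$, and it misses $a$. Strict separation and normalization give $\phi=\langle\xi,\cdot\rangle$ with

$$3=\phi(a)>N\|\phi\|_{L^2(\nu')}+\tfrac12|\xi|_*.$$

Take $M(x)=6|x|_C$ and choose $N$ large. □

In the next two proofs we construct answers one at a time and feed them to the method. We call the result the *reference run*. We then exhibit a fixed function and oracle that give the same answers with high probability.

**Theorem 10.** *Suppose that $C$ has no core point. For every first-order method, possibly randomized, there are a continuous convex $h:C\to\mathbb R$ with a minimizer and an oracle returning exact subgradients at every point of $C$ such that, with probability at least $1/10$, the iterates do not converge weakly to a minimizer.*

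*Proof.* The set $C$ is not a singleton. Choose $a_0,b_0\in C$ and a continuous affine $\psi$ with $\psi(a_0)<0$ and $\psi(b_0)>1$. Let $t_m\in\{0,1\}$ be the parity of $m\ge1$, and put

$$w_m=2^{-m}(1+|\psi-t_m|).$$

Then $0\le w_{m+1}\le w_m$, and $w_m\to0$ uniformly on bounded sets.

First, we describe how to answer query $n$ *in mode $m$*. Suppose that $\phi_i$ for $i<n$ and the points $a_{n-1},b_{n-1}$ have been chosen, with

$$\psi(a_{n-1})<0,\quad\psi(b_{n-1})>1,\quad\phi_i(a_{n-1})>2,\quad\phi_i(b_{n-1})>2\quad(i<n). \tag{10}$$

Apply Proposition 9(i) to the law of $y_n$, with $\delta=3^{-n}/10$. Put

$$a_n=(1-t)a_{n-1}+tv,\qquad b_n=(1-t)b_{n-1}+tv.$$

Choose $t$ so small that both points move by at most $2^{-n}$ and the inequalities (10) persist. The corresponding $\phi_n$ is at least $3$ at both new points, so (10) holds at the next index. Define

$$p_n=w_m+3^{-n}-\phi_n.$$

Answer with the value of $\max_{i\le n}p_i$ at $y_n$ and a subgradient of the first active $p_i$. In differentiating absolute values, use $\operatorname{sign}0=0$.

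Next, consider any infinite reference run with nondecreasing modes. Put $w=w_m$ if the modes are eventually equal to $m$, and $w=0$ if they tend to infinity. Define on $C$

$$h=\max\{w,\ \sup_np_n\}. \tag{11}$$

Since $\phi_n\ge0$, the positive part of $p_n-w$ tends to zero uniformly on bounded subsets of $C$. Hence $h$ is finite, convex, and continuous, and at every point it equals $w$ or some $p_n$. An exact oracle is obtained by using the first active $p_n$, or $w$ if there is none.

Let $a=\lim a_n$ and $b=\lim b_n$. By (10), the segment $[a,b]$ contains a point with $\psi=0$ and a point with $\psi=1$. At both, every $\phi_n\ge2$, so every $p_n<0$. Thus $h$ has a minimizer. If $w=w_m$, then $\min h=2^{-m}$, and every minimizer satisfies $\psi=t_m$.

With probability at least $19/20$, we have $\phi_n(y_n)\le3^{-n}/10$ for all $n$. On this event, if query $n$ has mode $m$, then

$$p_n(y_n)\ge w_m(y_n)+\tfrac9{10}3^{-n},$$

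whereas $w$ and all later $p_j$ are at most $w_m+3^{-n-1}$ on $C$. The oracle for (11) therefore reproduces the entire reference run on this event.

Finally, we choose the modes. Let $n_0=0$, and suppose that the first $n_{m-1}$ steps have been fixed. Continue tentatively in mode $m$ forever.

If this reference run satisfies $\mathbb P(\psi(x_n)\to t_m)\le4/5$, the method fails on (11) with probability at least $1/5-1/20$, and we are done. Otherwise choose $n_m>n_{m-1}$ with

$$\mathbb P\big(|\psi(x_{n_m})-t_m|<1/3\big)\ge3/4.$$

Keep the first $n_m$ steps and pass to mode $m+1$.

If this process never stops, the resulting reference run satisfies

$$\mathbb P\big(|\psi(x_{n_{m+1}})-\psi(x_{n_m})|>1/3\big)\ge1/2$$

for every $m$. By Fatou's lemma, infinitely many of these events occur with probability at least $1/2$. On the corresponding function (11), weak convergence then fails with probability at least $1/2-1/20$. □

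For lower semicontinuous functions, failure occurs on more sets and persists under strong convexity.

**Theorem 11.** *Suppose that $C$ is not regular, and let $\theta\in(0,1)$.*

*(i) For every first-order method, possibly randomized, there are a strongly convex lower semicontinuous $h:C\to\mathbb R$, bounded on bounded sets, and an oracle for $h$ such that, with probability at least $1-\theta$:*

- *every returned vector is a gradient of $h$ at the query point;*
- *$h(y_n)\ge\min_Ch+1/2$ for all $n$;*
- *the iterates do not converge weakly to the minimizer.*

*(ii) For every section method, possibly randomized, there is a bifunction satisfying (A1)–(A4), with exactly one equilibrium point, such that the iterates fail to converge weakly to that point with probability at least $1-\theta$.*

*Proof.* (i) Take $Y$ and $M$ from Proposition 9(ii). Choose $R$ such that $U_0=\{x\in Y:\|x\|<R\}$ is nonempty, and put

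$$q(x)=\frac{\|x\|^2}{8R^2},\qquad\delta_n=\theta2^{-n-3}.$$

Let $\chi_\delta$ be a smooth even convex function equal to $|\cdot|$ outside $(-\delta,\delta)$. Define the smoothed maximum

$$s\vee_\delta t=\tfrac12(s+t+\chi_\delta(s-t)).$$

It is smooth, convex, and nondecreasing in each argument. It lies between $\max\{s,t\}$ and $\max\{s,t\}+\delta/2$, and it equals the maximum when $|s-t|\ge\delta$.

First, we construct the reference run, starting from $g_0=0$. At step $n$, apply Proposition 9(ii) to $U_{n-1}$ and the average of the laws of $y_1,\dots,y_n$, with tolerance $\delta_n/n$. This gives $\phi_n\ge-M$ with

$$\mathbb P\Big(\max_{i\le n}|\phi_n(y_i)|>\delta_n\Big)\le\delta_n. \tag{12}$$

Choose a nonempty relatively open $U_n\subset Y$ of diameter at most $1/n$, with $\overline{U_n}\subset U_{n-1}$ and $\phi_n>2$ on $\overline{U_n}$. Put

$$\ell_n=1+2^{-n}-\phi_n,\qquad g_n=g_{n-1}\vee_{\delta_n}\ell_n.$$

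Answer query $n$ with the value and gradient of $g_n+2q$ at $y_n$.

The $g_n$ are smooth convex functions on $H$, and they increase with $n$. Their limit $g$ is convex and lower semicontinuous on $C$, with $0\le g\le2+M$. At the common point $a^*$ of the sets $\overline{U_n}$, all $\ell_n\le-1/2$. Hence $g(a^*)=0$.

Next, we hide the minimizer. The set

$$Q=\{a\in C:\|a\|\le R,\ g(a)\le1/4\}$$

contains a nondegenerate segment starting at $a^*$. Indeed, $\|a^*\|<R$, the function $g$ is finite and convex, and $C$ is not a singleton. For $a\in Q$, define

$$h_a(x)=\max\{g(x)+2q(x),\ \tfrac12+q(x-a)\}. \tag{13}$$

This function is strongly convex, lower semicontinuous, and bounded on bounded sets. Since $g(a)+2q(a)\le1/2$, its minimizer is $a$, with value $1/2$. Moreover, $\frac12+q(x-a)\le\frac34+2q(x)$. Thus $h_a=g+2q$ wherever $g>3/4$.

Now we identify the points at which the reference answers are correct. Let $E$ be the set of $x\in C$ for which, for some $n$,

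$$g_n(x)>\max\Big\{\tfrac34,\ \sup_{j>n}(\ell_j(x)+\delta_j)\Big\}. \tag{14}$$

If (14) holds, induction gives $g_j(x)=g_n(x)$ and $\nabla g_j(x)=\nabla g_n(x)$ for all $j>n$. Hence $h_a(x)=g_n(x)+2q(x)$, and the vector

$$V(x)=\nabla(g_n+2q)(x)$$

does not depend on the choice of $n$.

The right side of (14) is a finite convex function on $C$, so it is upper semicontinuous along segments. Consequently, (14) persists, with the same $n$, on an initial part of every segment in $C$ starting at $x$. It follows that $V(x)$ is a gradient, and hence a subgradient, of $h_a$ at $x$. Let the oracle return $V$ on $E$ and arbitrary admissible vectors elsewhere.

By (12), with probability at least $1-\theta$ we have $|\phi_j(y_n)|\le\delta_j$ for all $j\ge n\ge1$. On this event,

$$g_n(y_n)\ge1+2^{-n}-\delta_n>1+2^{-n-1}+\delta_n\ge\sup_{j>n}(\ell_j(y_n)+\delta_j).$$

Thus (14) holds at $y_n$ with index $n$. For every $a\in Q$, the oracle for $h_a$ then reproduces the reference run, and $h_a(y_n)\ge1$.

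The reference run does not depend on $a$. The events $\{x_n\rightharpoonup a\}$, $a\in Q$, are disjoint, and $Q$ is uncountable. Choose $a$ whose event has probability zero, and take $h=h_a$.

(ii) Convert the section method into a first-order method by passing it $\langle\xi_n,\cdot-y_n\rangle$ whenever the oracle returns $\xi_n$. Apply (i), and define

$$F_1(x,y)=\begin{cases}\langle V(x),y-x\rangle,&x\in E,\\ h(y)-h(x),&x\in C\setminus E.\end{cases}$$

Conditions (A1) and (A4) are clear. We have

$$F_1(x,y)\le h(y)-h(x), \tag{15}$$

which gives (A2).

For $x\notin E$, (A3) follows from (15) and lower semicontinuity of $h$. For $x\in E$, each segment from $x$ initially stays in $E$, and there $V$ is the gradient of one smooth function. Hence (A3) holds in this case too.

By (15), every equilibrium point minimizes $h$. Conversely, $a\notin E$, so $a$ is an equilibrium point. On the event used in (i), all queries lie in $E$, and the sections are exactly the affine functions passed to the method. The conclusion follows. □

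We can now give the classification.

**Theorem 12.** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space.*

1. *There is a method, using one evaluation of $A$ per step, that solves all variational inequalities with monotone hemicontinuous $A:C\to H$.*
2. *A first-order method solving (1) for all continuous convex $h$ exists if and only if $C$ has a core point.*
3. *A first-order method solving (1) for all lower semicontinuous convex $h$ exists if and only if $C$ is regular.*
4. *A section method solving (2) for all bifunctions satisfying (A1)–(A4) exists if and only if $C$ is regular.*

*Here "solves" is meant as in Definition 3, so only solvable problems are considered, and randomization is allowed. Whenever a method exists, the deterministic iteration (6), under (C1) and (C2), converges strongly to the solution of (4).*

*Proof.* Sufficiency is Theorem 8. A vector satisfying (5) can be read off from a section, so (6) is also a section method. Necessity follows from Theorems 10 and 11. □

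**Remark 13.** On a nonregular set, even one step of (3) cannot in general be approximated from first-order information. Fix $r>0$. With $h_a$ as in (13), the function

$$\tilde h=(4R^2/r)(h_a-q)$$

is convex, lower semicontinuous, and coercive, and its resolvent satisfies $T_r0=a$. On $E$, its values and gradients are determined by those of $h_a$, and $R$ depends only on $C$. A first-order method converging weakly to $T_r0$ for all such functions would therefore contradict the construction in Theorem 11.

**Remark 14.** Theorem 12 concerns the existence of convergent methods. Iteration (6) explores a prescribed dense sequence and stores all its cuts. We claim no rate and no practical efficiency for it.

## 4. Application

We first apply Theorem 12 to common constraint sets.

**Corollary 15.** *For solvable problems of the form (1), the following hold.*

*(i) Iteration (6) handles every lower semicontinuous convex $h$ if $C$ has nonempty interior, is finite-dimensional, is the $\ell^1$ ball in $\ell^2$, or is the unit ball of $H^1(0,1)$ or $L^p(0,1)$, $2\le p<\infty$, in $L^2(0,1)$.*

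*(ii) On the box $\{x\in L^2(0,1):|x|\le1\text{ a.e.}\}$ and on the unit ball of $BV(0,1)$ in $L^2(0,1)$, iteration (6) handles every continuous convex $h$. No first-order method handles every lower semicontinuous convex $h$ there.*

*(iii) No first-order method handles every continuous convex $h$ on $\ell^2_+$, on $L^2_+(0,1)$, on the probability densities in $L^2(0,1)$, or on $\{x\in\ell^2_+:\sum x_i\le1\}$.*

*Proof.* Sets with nonempty interior and finite-dimensional sets are regular. Each remaining set in (i) and (ii) is closed in $H$ and is the unit ball of a continuously embedded Banach space $Z$. Thus $0$ is a core point and $X_C=Z$, with equivalent norms. The spaces in (i) are separable, while $L^\infty(0,1)$ and $BV(0,1)$ are not.

In (iii), all elements of $C$ are nonnegative. If $c$ were a core point, every $y\in C$ would satisfy $y\le Nc$ for some $N$. Choose disjoint sets $I_j$ of positive measure, or singletons in the sequence case, with $\|c\mathbf 1_{I_j}\|\le4^{-j}$. A positive multiple of

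$$y=\sum_{j\ge1}2^{-j}\frac{\mathbf 1_{I_j}}{\|\mathbf 1_{I_j}\|}$$

belongs to $C$. But $y\le Nc$ would imply $2^{-j}\le N4^{-j}$ for all $j$. Hence $C$ has no core point. □

Finally, consider the split feasibility problem [22] with constraints given by level sets:

$$c_1(x)\le0,\qquad c_2(Bx)\le0. \tag{16}$$

Here $H_1,H_2$ are real Hilbert spaces, $H_1$ is separable, $B:H_1\to H_2$ is bounded and linear, and each $c_i:H_i\to\mathbb R$ is continuous and convex. Relaxed CQ methods such as that of [23] assume that the subdifferentials are bounded on bounded sets. Iteration (6) needs neither this assumption nor the norm of $B$.

**Theorem 16.** *Assume that (16) is consistent and that (C1) and (C2) hold. Take $C=H_1$ and*

$$h(x)=\max\{0,c_1(x),c_2(Bx)\}.$$

*Choose $\{d_n\}$ as in (S2). According to a term attaining the maximum at $d_n$, let $\xi_n$ be $0$, an element of $\partial c_1(d_n)$, or an element of $B^*\partial c_2(Bd_n)$. Then (6) converges strongly to the solution of (16) selected by (4).*

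*Proof.* The function $h$ is continuous and convex. By consistency, its minimizers are exactly the solutions of (16). Each $\xi_n$ is a subgradient of $h$, and $H_1$ has a core point. Theorem 8 applies. □

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Mathematical Programming*, vol. 81, pp. 23–35, 1998.

[3] J. Y. Bello Cruz and A. N. Iusem, "A strongly convergent method for nonsmooth convex minimization in Hilbert spaces," *Numerical Functional Analysis and Optimization*, vol. 32, pp. 1009–1018, 2011.

[4] D. Q. Tran, L. D. Muu, and V. H. Nguyen, "Extragradient algorithms extended to equilibrium problems," *Optimization*, vol. 57, pp. 749–776, 2008.

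[5] P. Santos and S. Scheimberg, "An inexact subgradient algorithm for equilibrium problems," *Computational and Applied Mathematics*, vol. 30, pp. 91–107, 2011.

[6] M. Tian and L.-H. Huang, "A general approximation method for a kind of convex optimization problems in Hilbert spaces," *Journal of Applied Mathematics*, 2014.

[7] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[8] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[11] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," arXiv:2409.06530, 2024.

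[12] E. M. Gold, "Language identification in the limit," *Information and Control*, vol. 10, pp. 447–474, 1967.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[14] A. N. Iusem and W. Sosa, "Iterative algorithms for equilibrium problems," *Optimization*, vol. 52, pp. 301–316, 2003.

[15] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, Elsevier, 2001.

[16] A. Gibali, S. Reich, and R. Zalas, "Outer approximation methods for solving variational inequalities in Hilbert space," arXiv:1702.00812, 2017.

[17] J. M. Borwein and R. Goebel, "Notions of relative interior in Banach spaces," *Journal of Mathematical Sciences*, vol. 115, pp. 2542–2553, 2003.

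[18] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[19] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis*, vol. 20, pp. 59–65, 1988.

[20] R. T. Rockafellar, "Local boundedness of nonlinear, monotone operators," *Michigan Mathematical Journal*, vol. 16, pp. 397–407, 1969.

[21] I. Namioka and R. R. Phelps, "Banach spaces which are Asplund spaces," *Duke Mathematical Journal*, vol. 42, pp. 735–750, 1975.

[22] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[23] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, article 085004, 2012.
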